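\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\T}{\mathscr{T}}
\newcommand{\Hinf}{\mathscr{H}_{\infty}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Lft}{\mathtt{l}}
\newcommand{\Rgt}{\mathtt{r}}

\begin{document}
\title{A short proof of the entropy rate formula\\ for Horton self-similar trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chunikhina found the entropy rate of uniformly distributed planted binary plane trees of order $K$ in which the number of branches of each order $k$ is within $\alpha^{K-k}$ of $R^{K-k}$, where $R>2$ and $1<\alpha<R$. We give a short, self-contained proof of her formula. First, we note that such a tree of order $K+1$ consists of such a tree of order $K$ and one word in three letters. Then we count the words. The rate comes out as the number of bits per letter divided by the number of vertices per letter, and the entropy itself is determined up to $\bigO(\alpha^K)$.
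\end{abstract}

\section{Introduction}
\label{sec:introduction}

River basins, blood vessels and many other branching systems are modeled by binary trees. Following Horton \cite{horton} and Strahler \cite{strahler}, one ranks the branches of such a tree by an integer order. In many examples the number of branches drops by a nearly constant factor $R$ from each order to the next. This regularity is the Horton law; see \cite{peckham,burd} and the survey \cite{survey}.

Chunikhina \cite{chunikhina} determined how many bits per vertex are needed to describe a tree that obeys this law. For uniformly distributed planted binary plane trees with Horton exponent $R>2$, in the sense recalled in Section \ref{ssec:horton}, the answer is
\[
\Hinf(R)=1-\frac{1-H(2/R)}{2-2/R},
\]
where $H$ is the binary entropy function. The result is reviewed in \cite[Sec.~4.3]{survey}. The proof in \cite{chunikhina}, which is the only one we know, handles all orders at once. It derives Shreve's product formula \cite{shreve} for the number of trees with prescribed branch numbers, and splits its logarithm into four sums. The main sum is approximated by Stirling's formula, cut at the middle order, and estimated in two parts. Finally, the possible sequences of branch numbers are counted and compared with a maximizing sequence.

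Here we use the fact that pruning the leaves maps the space of order $K+1$ into the space of order $K$, with the same parameters. It is therefore enough to find the entropy gained in one step, which amounts to counting words in three letters. The product formula, Stirling's formula, the splitting of sums and the maximization over sequences are no longer needed. The argument also gives an error term, shows that the spaces are nonempty, and explains why large exponents need fewer bits per vertex than $R=4$, a point raised in \cite{chunikhina}.

Our two tools are classical, and we prove both. The first is the description of the trees with a given pruning; see \cite{yy,hhp}. The second is the count of words by the method of types \cite[Sec.~11.1]{cover}. In related work on uniform binary trees, Wang and Waymire \cite{wang} found the large deviations of the number of branches of order two, and Yamamoto \cite{yamamoto} extended this to every fixed order by an induction based on pruning. Our contribution is the reduction of Chunikhina's theorem to a single pruning step.

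Section \ref{sec:preliminaries} fixes the terminology, and Section \ref{sec:words} encodes a pruning step by a word. The theorem is stated and discussed in Section \ref{sec:entropy}. The proofs are collected in the Appendix (Section \ref{sec:appendix}).

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Planted binary plane trees}

Throughout, a \emph{tree} is a finite planted binary plane tree. Its root has exactly one child. Every other vertex is either a \emph{leaf}, with no children, or an \emph{internal vertex}, with a left and a right child. A tree with $n$ leaves has $N=2n$ vertices and $2n-1$ edges. We write $\T_N$ for the set of trees with $N$ vertices.

To \emph{prune} a tree with at least two leaves, delete its leaves together with their edges. Then suppress every non-root vertex that is left with exactly one child, merging its two edges. The result is again a tree.

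\subsection{Horton-Strahler ordering}

Leaves have \emph{order} $1$. An internal vertex whose children have orders $i$ and $j$ has order $\max(i,j)$ if $i\ne j$, and order $i+1$ if $i=j$. The order $K$ of a tree is the largest order that occurs in it. A \emph{branch} of order $k$ is a maximal path of non-root vertices of order $k$, and $N_k$ denotes the number of such branches. The sequence $(N_1,\dots,N_K)$ lists the \emph{Horton-Strahler numbers} of the tree. Internal vertices have order at least $2$, so $N_1$ is the number of leaves.

\section{Planted binary plane trees with a given pruning}
\label{sec:words}

Let $W(L,s)$ be the number of words of length $L$ in the alphabet $\{\Lft,\Rgt,\ast\}$ that contain exactly $s$ stars.

\begin{lem}
\label{lem:prune}
Let $S$ be a tree with $m$ leaves and Horton-Strahler numbers $(N_1,\dots,N_K)$. Every tree with $n$ leaves that prunes to $S$ has Horton-Strahler numbers $(n,N_1,\dots,N_K)$. For $n\ge 2m$ there are exactly $W(n-2,2m-2)$ such trees.
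\end{lem}

The proof is in Section \ref{ssec:proof-prune}. The lemma is known: the count is one factor of Shreve's formula \cite{shreve}, and the construction appears in the language of generating functions in \cite[Props.~2.1 and 2.2]{hhp}.

\subsubsection*{Example}
There are two trees with three leaves, and both have Horton-Strahler numbers $(3,1)$. Each is the pruning of $W(5,4)=10$ trees with seven leaves. This accounts for the $20$ trees with numbers $(7,3,1)$ drawn in \cite{chunikhina}.

\section{Entropy and entropy rates}
\label{sec:entropy}

The uniform distribution on a finite nonempty set $A$ has Shannon entropy $\log_2|A|$, so our task is to count.

\subsection{Entropy of words}

For $0<z<1$ put
\[
H(z)=-z\log_2z-(1-z)\log_2(1-z),\qquad h(z)=H(z)+1-z.
\]
Thus $h(z)$ is the entropy of a random letter that equals $\ast$ with probability $z$ and each of $\Lft,\Rgt$ with probability $(1-z)/2$. The following standard bound is proved in Section \ref{ssec:proof-words}.

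\begin{lem}
\label{lem:words}
For integers $0<s<L$,
\[
\frac{2^{Lh(s/L)}}{L+1}\le W(L,s)\le 2^{Lh(s/L)}.
\]
\end{lem}

\subsection{Entropy and entropy rate of Horton self-similar trees}
\label{ssec:horton}

Fix real numbers $R>2$ and $\alpha\in(1,R)$, and set
\[
I_j=\{n\in\mathbb{Z}:\ |n-R^j|<\alpha^j\},\qquad j\ge0.
\]
As in \cite{chunikhina}, let $\T_{K,R}$ be the space of trees of order $K$ with $N_k\in I_{K-k}$ for $k=1,\dots,K$, equipped with the uniform distribution. Its \emph{entropy rate} is the limit of $N^{-1}\log_2|\T_{K,R}|$ as $K\to\infty$, where $N$ is the number of vertices of a tree in $\T_{K,R}$. The choice of this tree does not matter, because
\begin{equation}
\label{eq:N}
N=2N_1=2R^{K-1}+\bigO(\alpha^K).
\end{equation}
Here and below, the constants in $\bigO(\cdot)$ and the meaning of ``large $K$'' depend only on $R$ and $\alpha$.

\begin{thm}
\label{thm:main}
Let $R>2$ and $1<\alpha<R$, and put $p=2/R$. The spaces $\T_{K,R}$, $K\ge1$, are nonempty, and their entropy rate is
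\[
\Hinf(R)=\frac{h(p)}{2-p}=1-\frac{1-H(2/R)}{2-2/R}.
\]
More precisely, if $N$ is the number of vertices of any tree in $\T_{K,R}$, then
\begin{equation}
\label{eq:main}
\log_2|\T_{K,R}|=N\,\Hinf(R)+\bigO(\alpha^K).
\end{equation}
The same estimate holds with $\T_{K,R}\cap\T_N$ in place of $\T_{K,R}$.
\end{thm}

The value of the rate is Theorem 1 of \cite{chunikhina}. The last assertion shows that it makes no difference whether the number of vertices is prescribed or allowed to vary. The proof is in Section \ref{ssec:proof-main}.

The formula has a direct reading. A word in Lemma \ref{lem:prune}, of length $L=n-2$ with $s=2m-2$ stars, adds $2n-2m=s+2(L-s)+2$ vertices to the tree. Apart from the constant $2$, a star accounts for one vertex, and each $\Lft$ or $\Rgt$ for two. The Horton law forces the frequency of stars to approach $p$. An average letter therefore carries $h(p)$ bits and adds $p+2(1-p)=2-p$ vertices.

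This is the setting of Shannon's noiseless channel \cite{shannon} with symbol durations $1,2,2$. The rate reaches its maximum $1$ when the letter frequencies are $2^{-1},2^{-2},2^{-2}$, that is, when $R=4$. As $R\to\infty$ the stars become rare. Almost every letter then spends two vertices on one left-or-right choice, and the rate falls to $1/2$.

\section{Conclusion}
\label{sec:conclusion}

For $R>2$ and $1<\alpha<R$, the family of spaces $\T_{K,R}$ is closed under pruning. Each new order contributes one word of length about $R^K$ with star frequency about $2/R$. The entropy of this word determines the entropy rate.

\section{Appendix}
\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:prune}}
\label{ssec:proof-prune}

Build a tree from $S$ in two steps.
\begin{itemize}
\item[(a)] Give every leaf of $S$ two children.
\item[(b)] For each of the $2m-1$ edges of $S$, choose a possibly empty word in $\{\Lft,\Rgt\}$. Subdivide the edge by one vertex per letter, reading away from the root, and attach a leaf to that vertex on the left or on the right, as the letter indicates.
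\end{itemize}
The result prunes to $S$. Conversely, suppose that $T$ prunes to $S$. Its internal vertices with two leaf children become the leaves of $S$, those with none become the internal vertices of $S$, and those with exactly one are suppressed. Hence $T$ arises from (a) and (b) for exactly one choice of words. It has $n$ leaves precisely when these words have total length $n-2m$. List the words in a fixed order of the edges of $S$ and separate them by $2m-2$ stars. This gives a bijection onto the words counted by $W(n-2,2m-2)$.

Step (a) raises the order of each leaf of $S$ from $1$ to $2$, and hence raises every order in $S$ by one. In step (b), insert the vertices one at a time. Each has a leaf child and a child of some order $i\ge2$, so it receives order $i$. It only lengthens the branch of that child, and it changes no other order. Thus the branches of order $k+1$ in $T$ correspond to the branches of order $k$ in $S$, for every $k\ge1$. \qed

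\subsection{Proof of Lemma \ref{lem:words}}
\label{ssec:proof-words}

Put $z=s/L$ and draw $L$ independent letters, with probability $z$ for $\ast$ and $(1-z)/2$ for each of $\Lft,\Rgt$. Let $P_j$ be the probability of drawing exactly $j$ stars. Every word with $s$ stars has probability $2^{-Lh(z)}$, so $P_s=W(L,s)\,2^{-Lh(z)}$. The ratio
\[
\frac{P_j}{P_{j-1}}=\frac{L-j+1}{L-s}\cdot\frac{s}{j}
\]
is greater than $1$ for $j\le s$ and less than $1$ for $j>s$. So $P_s$ is the largest of $L+1$ probabilities that sum to $1$, and $1/(L+1)\le P_s\le1$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{ssec:proof-main}

By Lemma \ref{lem:prune}, \emph{a tree belongs to $\T_{K+1,R}$ if and only if it prunes to a tree in $\T_{K,R}$ and its number of leaves lies in $I_K$.} The space $\T_{1,R}$ consists of the tree with one leaf. Since $\lfloor R^K\rfloor\in I_K$ and $\lfloor R^K\rfloor\ge2\lfloor R^{K-1}\rfloor$, the lemma shows by induction that every $\T_{K,R}$ contains a tree with $\lfloor R^{K-1}\rfloor$ leaves.

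Take any $S\in\T_{K,R}$, with $m\in I_{K-1}$ leaves, and any $n\in I_K$. Then
\[
L:=n-2=R^K+\bigO(\alpha^K),\qquad s:=2m-2=pR^K+\bigO(\alpha^K).
\]
For large $K$ it follows that $0<s<L$ and $s/L=p+\bigO((\alpha/R)^K)$. By Lemma \ref{lem:prune}, exactly $W(L,s)$ trees with $n$ leaves prune to $S$. Since $h$ is differentiable at $p$ and $\log_2(L+1)=\bigO(K)=\bigO(\alpha^K)$, Lemma \ref{lem:words} gives
\[
W(L,s)=2^{\,h(p)R^K+\bigO(\alpha^K)},
\]
uniformly in $S$ and $n$. Sum over $S$ and $n$. As $1\le|I_K|\le2R^K$, the number of choices of $n$ is absorbed by the error term, and
\begin{equation}
\label{eq:step}
\log_2|\T_{K+1,R}|=\log_2|\T_{K,R}|+h(p)R^K+\bigO(\alpha^K).
\end{equation}
All the spaces are finite and nonempty, so \eqref{eq:step} holds for every $K\ge1$ after enlarging the constant. Adding up these increments and using \eqref{eq:N}, we get
\[
\log_2|\T_{K,R}|=h(p)\,\frac{R^K}{R-1}+\bigO(\alpha^K)=N\,\frac{h(p)}{2-p}+\bigO(\alpha^K).
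\]
This is \eqref{eq:main}. Dividing by $N$ gives the entropy rate, because $\alpha<R$. If the number of vertices is prescribed, omit the sum over $n$ in the last increment; the right side of \eqref{eq:step} is unchanged. \qed

\end{document}
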